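# Polynomial-Query Minimization of L₂-Convex Functions Needs Nearly Linear Denominators

Claude

*Autonomous unpublished manuscript*

**Abstract**

An L₂-convex function is the convolution of two L-convex functions. In discrete convex analysis such functions are, up to sign, the dual objectives of M-convex programs with an augmented Lagrangian, and strong duality holds with integer multipliers. We show that fractional multipliers may be needed in order to find the integer ones. Let an L₂-convex function $\mathbf Z^n\to\mathbf Z$ be accessible only through an oracle that reports, at points of $\frac1k\mathbf Z^n$, the value of its convex closure and one subgradient of the oracle's choice. For $n\ge 3k$, every bounded-error randomized minimization algorithm needs $3^{\lfloor n/(3k)\rfloor-1}$ queries, even if the starting point is within 1 of the optimal value. Conversely, $(k+1)^{2n/(k+1)}$ queries suffice, up to a factor polynomial in $n$, $k$ and the logarithm of the initial gap. Only queries are counted, not running time. Thus denominators of order $n$ allow polynomially many queries, and denominators $o(n/\log n)$ do not. The upper bound rests on a centerpoint theorem with a prescribed denominator for subsets of the cube.

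Keywords: discrete convex analysis, L₂-convex function, Lagrange duality, query complexity, centerpoint

AMS Classifications: 90C27; 90C10, 90C60, 52A35.

## 1 Introduction

A Lagrange duality theory has two uses. It supplies multipliers that certify optimality, and it supplies a dual function whose maximization produces those multipliers. For nonlinear integer programs, Murota [10] built such a theory entirely within the integers. The purpose of this paper is to determine how far its second use can be carried without leaving the integers.

Consider the program

$$\mathrm P:\qquad \text{Minimize } c(x)\quad\text{subject to}\quad x\in B, \tag{1.1}$$

where $c$ is M-convex, $B\subseteq\mathbf Z^V$ is an integral base set with indicator function $\delta_B$, and $|V|=n$. An M-convex augmenting function $r$ with $r(0)=0$ gives the dual objective

$$g_r(y)=\inf\{c(x)+\delta_B(x+u)+r(u)+\langle u,y\rangle\mid x,u\in\mathbf Z^V\}. \tag{1.2}$$

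If P is feasible and bounded, then $g_r$ attains the value $\min(\mathrm P)$ at an integer vector [10, Theorem 6.10].

Without the term $r$, the dual objective is L-concave and can be maximized with polynomially many evaluations at integer points [11, Section 10.3]. With it, $-g_r$ is L₂-convex, that is, a convolution of two L-convex functions [10, Theorem 6.9]. This larger class retains integer subgradients and integer biconjugacy [10, Theorem 5.12]. One might therefore expect that it also retains efficient minimization. The following example shows otherwise.

**Example 1.1** [failure of integer evaluations] Let $V=\{1,\dots,m\}\times\{0,1\}$ with $m\geq2$. For $p\in\mathbf Z^V$ put $d_j=p(j,0)-p(j,1)$, and let $\hat d_j$ be the point of $[0,1]$ nearest to $d_j$. For $b\in\{0,1\}^m$ define

$$g(p)=\sum_{j=1}^m|d_j-\hat d_j|+\begin{cases}0&(\hat d=b)\\ 1&(\hat d\ne b).\end{cases}$$

This function is L₂-convex for every $b$, by the case $s=2$ of Lemma 3.2. An evaluation at an integer point tests just one of the $2^m$ possibilities for $b$. □

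**Example 1.2** [success of half-integer evaluations] For the same $g$, evaluate the convex closure at the point $z$ with $z(j,0)=1/2$ for $j\ge2$ and all other entries zero. If $b_1=1$, the value is 1, by Theorem 2.2. If $b_1=0$, it is at most $1/2$. Hence $m$ evaluations at half-integer points determine $b$. □

The right-hand side of (1.2) makes sense for fractional $y$, and solving it yields a subgradient as well as a value. The examples thus lead to a quantitative question: how many such queries are needed when $y$ is confined to $\frac1k\mathbf Z^V$?

Consider finite-valued L₂-convex functions whose value at the origin exceeds the minimum by at most $\Gamma\ge1$. For $n\ge3k$ we prove that the number $Q$ of queries needed satisfies

$$3^{\lfloor n/(3k)\rfloor-1}\ \le\ Q\ \le\ O\!\left(n^2k\,(k+1)^{2n/(k+1)}\log^2(2\Gamma)\right). \tag{1.3}$$

The lower bound holds for randomized algorithms, and the upper bound is deterministic. Apart from the polynomial factor, the two exponents differ by a factor $O(\log(k+1))$. In particular, multipliers with $\lceil\log_2n\rceil$ binary digits after the point allow polynomially many queries, whereas $\log_2n-\log_2\log_2n-\omega(1)$ digits do not.

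Earlier work on L₂-convexity is mainly structural. Murota–Shioura [12] proved that these functions are integrally convex in the sense of Favati–Tardella [6]; see also Tamura [15]. Moriguchi–Murota [9] described the associated polyhedra. Murota–Tamura [13] gave a proximity theorem and an optimality criterion that compares a point with $2^n$ neighbors. Our case $k=1$ shows that every optimality test by integer evaluations must have exponential size.

We know of no earlier superpolynomial query lower bound for this class. For general integrally convex functions such a bound is immediate when $k=1$, since every function on $\{0,1\}^n$ is integrally convex. Basu–Oertel [2] proved exponential bounds for minimizing general convex functions over the integers. Neither argument provides L₂-convex instances. A related question, whether two matroids can be intersected when only a combined oracle is available, was studied by Bérczi–Király–Yamaguchi–Yokoi [3].

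When query points of high precision are allowed, cutting-plane methods use polynomially many queries (Grötschel–Lovász–Schrijver [7], Jiang [8]). For coarse queries we follow the centerpoint method of [2]. A finite set of integer points has a real centerpoint of depth $1/(n+1)$ (Rado [14]). It also has an integer centerpoint of depth $2^{-n}$, as shown in [2] from the theorem of Doignon [4]. Theorem 4.1 treats the denominators in between, for subsets of the cube.

The paper proceeds as follows. Section 2 collects the facts we use and fixes the oracle model. Section 3 constructs the hard functions and proves the lower bound. Section 4 proves the centerpoint theorem and the upper bound. Section 5 translates both bounds to the Lagrange dual of (1.1).

## 2 Preliminaries on L₂-convex Functions

We write $\chi_X$ for the characteristic vector of $X\subseteq V$, and put $\mathbf 1=\chi_V$ and $p(X)=\sum_{v\in X}p(v)$. The symbols $\vee$, $\wedge$, $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ denote componentwise maximum, minimum and rounding.

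A function $g:\mathbf Z^V\to\mathbf Z\cup\{+\infty\}$ that is finite somewhere is *L-convex* if

$$g(p)+g(q)\ge g(p\vee q)+g(p\wedge q),\qquad g(p+\mathbf 1)=g(p)+\rho\qquad(p,q\in\mathbf Z^V) \tag{2.1}$$

for some constant $\rho\in\mathbf Z$. It is *L₂-convex* if there are L-convex functions $g_1,g_2$ with

$$g(p)=(g_1\Box g_2)(p)=\inf\{g_1(q)+g_2(p-q)\mid q\in\mathbf Z^V\}.$$

The integer conjugate of $g$ is $g^\bullet(x)=\sup\{\langle p,x\rangle-g(p)\mid p\in\mathbf Z^V\}$ for $x\in\mathbf Z^V$. The convex closure $\overline g$ is the pointwise supremum, on $\mathbf R^V$, of the affine minorants of $g$.

M-convex functions are defined by an exchange axiom, but we need only their characterization in the next theorem. An M₂-convex function is a sum of two M-convex functions that is finite somewhere.

**Theorem 2.1** ([10, (4.15) and Theorems 4.18, 4.24, 5.12])

*(1) An L-convex function agrees with its convex closure on $\mathbf Z^V$. The M-convex functions are exactly the integer conjugates of the L-convex functions.*

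*(2) An L₂-convex or M₂-convex function equals its integer biconjugate. If $g=g_1\Box g_2$ is L₂-convex, then $g^\bullet=g_1^\bullet+g_2^\bullet$.*

*(3) At an integer point where an L₂-convex function is finite, its real subgradients form the closed convex hull of its integer subgradients, and this set is nonempty.*

**Theorem 2.2** ([12]; [11, Theorem 8.42]) *Let $g:\mathbf Z^V\to\mathbf Z$ be L₂-convex and $z\in\mathbf R^V$. Then $z$ is a convex combination $\sum_q\mu_qq$ of integer points $q$ with $\lfloor z\rfloor\le q\le\lceil z\rceil$ such that $\overline g(z)=\sum_q\mu_qg(q)$.*

These theorems give integer subgradients at fractional points as well.

**Lemma 2.3** *For an L₂-convex $g:\mathbf Z^V\to\mathbf Z$ and $z\in\mathbf R^V$,*

$$\overline g(z)=\max\{\langle z,x\rangle-g^\bullet(x)\mid x\in\mathbf Z^V\}. \tag{2.2}$$

*The maximizers are exactly the integer subgradients of $\overline g$ at $z$.*

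(Proof) If $g^\bullet(x)$ is finite, then $\langle\cdot,x\rangle-g^\bullet(x)$ is the largest affine minorant of $g$ with slope $x$. Otherwise there is no such minorant. So it suffices to find one integer $x$ for which this minorant reaches $\overline g(z)$ at $z$.

The finite convex function $\overline g$ has a real subgradient $x'$ at $z$. Choose $p$ with $\mu_p>0$ in Theorem 2.2. The supporting affine function with slope $x'$ must equal $g$ at $p$. Hence $x'$ is a subgradient at $p$, and $\overline g(z)=g(p)+\langle z-p,x'\rangle$.

The subgradients at $p$ form a bounded set, since $g$ is finite. By Theorem 2.1(3), some integer subgradient $x$ at $p$ satisfies $\langle z-p,x\rangle\ge\langle z-p,x'\rangle$. Then $\langle z,x\rangle-g^\bullet(x)=g(p)+\langle z-p,x\rangle\ge\overline g(z)$. □

An *oracle* for $g$ assigns to each query point $z\in\mathbf R^V$ the value $\overline g(z)$ and one integer subgradient of $\overline g$ at $z$. For positive integers $n,k,\Gamma$ we consider the following problem.

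**[Problem MIN$(n,k,\Gamma)$]** An oracle is given for an L₂-convex function $g:\mathbf Z^V\to\mathbf Z$ with $|V|=n$ and $g(0)-\inf g\le\Gamma$. Find a minimizer $p\in\mathbf Z^V$ of $g$, using queries in $\frac1k\mathbf Z^V$ only.

An algorithm must work whichever subgradients the oracle chooses. Its cost is the largest number of queries in any run.

## 3 Lower Bound

### 3.1 A family of L₂-convex functions

In Example 1.1 the minimizer is hidden at a vertex of a product of segments. We replace the segments by simplices that are too large to have an interior point with denominator $k$.

Let $s\ge2$ and $m\ge1$. Put $V=\{1,\dots,m\}\times\mathbf Z/s\mathbf Z$, with *blocks* $V_j=\{j\}\times\mathbf Z/s\mathbf Z$. For $v=(j,i)$ let $v^+=(j,i+1)$, and let $\varepsilon(v)$ be 1 if $i=0$ and 0 otherwise. Define

$$\lambda_v(p)=p(v^+)-p(v)+\varepsilon(v),\qquad D=\{p\in\mathbf R^V\mid\lambda_v(p)\ge0\ (v\in V)\}. \tag{3.1}$$

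The numbers $\lambda_v(p)$ sum to 1 over each block. They do not change when a vector that is constant on each block is added to $p$. Note that $0\in D$.

For $v,w$ in one block, let $[v,w)$ consist of $v,v^+,\dots$ up to but excluding $w$, with $[v,v)=\emptyset$. Put $\gamma(v,w)=\varepsilon([v,w))$. Then

$$p(w)+\gamma(v,w)-p(v)=\sum_{u\in[v,w)}\lambda_u(p). \tag{3.2}$$

For $z\in\mathbf R^V$ define $\pi z\in\mathbf R^V$ by

$$\pi z(v)=\min\{z(w)+\gamma(v,w)\mid w\text{ in the block of }v\}. \tag{3.3}$$

**Lemma 3.1** *The vector $\pi z$ is the greatest element of $\{p\in D\mid p\le z\}$. If $\lambda_v(\pi z)>0$, then $\pi z(v)=z(v)$.*

(Proof) The sum $\varepsilon(v)+\gamma(v^+,w)$ equals $\gamma(v,w)$ if $w\ne v$, and 1 if $w=v$. Therefore

$$\pi z(v)=\min\{z(v),\ \pi z(v^+)+\varepsilon(v)\}.$$

This gives $\pi z\le z$, $\pi z\in D$, and the second assertion. If $p\in D$ and $p\le z$, then (3.2) gives $p(v)\le p(w)+\gamma(v,w)\le z(w)+\gamma(v,w)$ for every $w$ in the block of $v$. Thus $p\le\pi z$. □

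A *transversal* is a set $T\subseteq V$ with exactly one element in each block. For $q\in D$ put

$$h_T(q)=1-\min_{v\in T}\lambda_v(q),\qquad h_*(q)=1.$$

These functions take values in $[0,1]$. Our family consists of the finite-valued functions

$$g_T(p)=h_T(\pi p)+\langle\mathbf 1,p-\pi p\rangle,\qquad g_*(p)=1+\langle\mathbf 1,p-\pi p\rangle\qquad(p\in\mathbf Z^V). \tag{3.4}$$

**Lemma 3.2** *The functions $g_T$ and $g_*$ are L₂-convex.*

(Proof) For $q\in\mathbf Z^V$ define

$$\psi(q)=\sum_{j=1}^m\Big(q(V_j)-s\min_{v\in V_j}q(v)\Big),\qquad
\eta_T(q)=\begin{cases}h_T(q)&(q\in D,\ q\text{ is constant on }T)\\+\infty&(\text{otherwise}).\end{cases} \tag{3.5}$$

Let $\eta_*$ be 1 on $D\cap\mathbf Z^V$ and $+\infty$ elsewhere.

We first check L-convexity. A function of the form $M(q)=\min_{v\in X}(q(v)+a_v)$ satisfies

$$M(q\wedge q')=\min\{M(q),M(q')\},\qquad M(q\vee q')\ge\max\{M(q),M(q')\},$$

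so $-M$ is submodular. Hence $\psi$ is L-convex. The domains of $\eta_T$ and $\eta_*$ contain 0 and are defined by bounds on differences of coordinates. They are therefore closed under $\vee$, $\wedge$ and addition of $\pm\mathbf 1$. This settles $\eta_*$. On the domain of $\eta_T$ we have, for any fixed $t\in T$,

$$\eta_T(q)=1+q(t)-\min_{v\in T}\big(q(v^+)+\varepsilon(v)\big),$$

which shows that $\eta_T$ is L-convex.

Next we compute the convolution. For $d\in\mathbf Z^V$, the value $\psi(d)$ is the minimum of $\langle\mathbf 1,d-\tau\rangle$ over integer vectors $\tau\le d$ that are constant on each block. Let $q$ range over the domain of $\eta_T$, and $\tau$ over all integer vectors that are constant on each block. Then $q'=q+\tau$ ranges over all of $D\cap\mathbf Z^V$, and $h_T(q')=h_T(q)$. Consequently

$$(\eta_T\Box\psi)(p)=\min\{h_T(q')+\langle\mathbf 1,p-q'\rangle\mid q'\in D\cap\mathbf Z^V,\ q'\le p\}.$$

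The vector $\pi p$ is feasible here, and every feasible $q'$ satisfies $q'\le\pi p$. Replacing $\pi p$ by a different $q'$ raises the second term by at least 1 and lowers the first by at most 1. Thus $\eta_T\Box\psi=g_T$. In the same way $\eta_*\Box\psi=g_*$. □

The minima can be read off from (3.4). We have $\min g_*=g_*(0)=1$. Also $g_T\ge0$, with equality exactly when $(\lambda_v(p))_{v\in V}=\chi_T$. This system has an integer solution, because $\chi_T$ sums to 1 over each block. Hence

$$\min g_T=0,\qquad g_T(0)\le1, \tag{3.6}$$

and no point minimizes $g_T$ for two different transversals.

### 3.2 Subgradients at fractional points

For $z\in\mathbf R^V$ put

$$A(z)=\{v\in V\mid\lambda_v(\pi z)>0\}.$$

This set meets every block. We show that it is small for coarse $z$, and that a query at $z$ need not detect $T$ unless $T\subseteq A(z)$.

**Lemma 3.3** *If the entries of $z$ have at most $k$ distinct fractional parts, then $|A(z)\cap V_j|\le k$ for every $j$.*

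(Proof) By (3.3), the entries of $\pi z$ also have at most $k$ distinct fractional parts. Let $v,w$ be distinct elements of $A(z)\cap V_j$. Then

$$0<\lambda_v(\pi z)\le\sum_{u\in[v,w)}\lambda_u(\pi z)\le1-\lambda_w(\pi z)<1.$$

By (3.2), $\pi z(v)$ and $\pi z(w)$ have different fractional parts. □

**Lemma 3.4** *For each $z\in\mathbf R^V$ there is $x_z\in\mathbf Z^V$ with the following property. If $g=g_*$, or if $g=g_T$ with $T\not\subseteq A(z)$, then*

$$\overline g(z)=1+\langle\mathbf 1,z-\pi z\rangle, \tag{3.7}$$

*and $x_z$ is a subgradient of $\overline g$ at $z$.*

(Proof) Let $\sigma(v)$ be the first element of $A(z)$ in the sequence $v,v^+,\dots$. Consider the affine function

$$\ell(p)=1-\sum_{v\in V}\ \sum_{u\in[v,\sigma(v))}\lambda_u(p).$$

By (3.2) its slope is $x_z=\sum_{v\in V}(\chi_{\{v\}}-\chi_{\{\sigma(v)\}})$. In particular,

$$x_z\le\mathbf 1,\qquad x_z(v)=1\quad(v\notin A(z)). \tag{3.8}$$

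We claim that $\ell$ is a minorant of $g$. For $q\in D$ we have $\ell(q)\le1=h_*(q)$. If $t\in T\setminus A(z)$, then $t\in[t,\sigma(t))$, and so

$$\ell(q)\le1-\lambda_t(q)\le h_T(q)\qquad(q\in D).$$

For $p\in\mathbf Z^V$, the inequalities $p\ge\pi p$ and $x_z\le\mathbf 1$ now give

$$\ell(p)\le\ell(\pi p)+\langle\mathbf 1,p-\pi p\rangle\le g(p).$$

Next we evaluate $\ell(z)$. Each set $[v,\sigma(v))$ is disjoint from $A(z)$, so $\ell(\pi z)=1$. By Lemma 3.1, $z-\pi z$ vanishes on $A(z)$. Hence (3.8) gives $\ell(z)=1+\langle\mathbf 1,z-\pi z\rangle$.

It remains to show that $\overline g(z)\le\ell(z)$. Every $y\in\mathbf R^V$ satisfies $y=\int_0^1\lfloor y+\xi\mathbf 1\rfloor\,d\xi$, which is a finite convex combination of integer points. Since $\gamma$ is integral, (3.3) implies $\pi\lfloor z+\xi\mathbf 1\rfloor=\lfloor\pi z+\xi\mathbf 1\rfloor$. Using $g\le g_*$ we obtain

$$\overline g(z)\le\int_0^1g_*(\lfloor z+\xi\mathbf 1\rfloor)\,d\xi=1+\langle\mathbf 1,z-\pi z\rangle.\qquad\square$$

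### 3.3 Number of queries

The lower bound now follows by the standard comparison of two runs.

**Theorem 3.5 (Lower Bound)** *Let $n\ge3k$. A randomized algorithm that solves* MIN$(n,k,1)$ *with probability at least $2/3$ on every instance has cost at least*

$$3^{\lfloor n/(3k)\rfloor-1}.$$

*The same bound holds for computing $\min g$. Both statements remain true if every real point whose entries have at most $k$ distinct fractional parts may be queried.*

(Proof) Take $s=3k$ and $m=\lfloor n/s\rfloor$. If $n>ms$, add variables on which none of $\eta_T$, $\eta_*$ and $\psi$ depends. This preserves L-convexity, and the convolutions do not depend on these variables either. By Lemma 3.2 and (3.6), the functions $g_T$ and $g_*$ are instances with $\Gamma=1$.

Let the oracle for $g_*$ answer $z$ with the value (3.7) and the subgradient $x_z$. Let the oracle for $g_T$ give the same answer if $T\not\subseteq A(z)$, and any valid answer otherwise. Lemma 3.4 shows that these are oracles.

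Suppose the algorithm has cost $N$. Fix its random choices and run it on $g_*$. Choose $T$ uniformly among the $s^m$ transversals. By Lemma 3.3, each query $z$ of this run satisfies $T\subseteq A(z)$ with probability at most $(k/s)^m=3^{-m}$. If no query satisfies it, the run on $g_T$ is identical. After averaging over the random choices, the two runs differ with probability at most $N3^{-m}$.

Suppose first that the task is to find a minimizer. The output on $g_*$ minimizes $g_T$ for at most one $T$. Therefore

$$\tfrac23\le N3^{-m}+s^{-m}\le N3^{-m}+\tfrac13.$$

Suppose next that the task is to compute the minimum. The correct outputs on $g_*$ and $g_T$ are 1 and 0, so the runs must differ with probability at least $1/3$. In both cases $N\ge3^{m-1}$. □

**Remark 3.1** Since $g^\bullet(0)=-\min g$, the conjugacy between L₂-convex and M₂-convex functions in [10, Theorem 5.12] is not effective within the integers. A single value of $g^\bullet$ can require $3^{\lfloor n/3\rfloor-1}$ values of $g$. □

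**Remark 3.2** The obstruction also applies to verification. The origin minimizes $g_*$. However, any collection of fewer than $3^m$ of the above answers at points of $\frac1k\mathbf Z^V$ is also valid for some $g_T$, whose minimum is smaller. □

## 4 Upper Bound

Throughout this section we put

$$\delta=\frac1k\,(k+1)^{-2n/(k+1)},\qquad N=\lceil n/\delta\rceil. \tag{4.1}$$

Then $2^n(1-\delta)^N\le2^ne^{-n}<1$.

### 4.1 Centerpoints with a prescribed denominator

We obtain a centerpoint from the most likely values of sums of random points. The argument is related to two known ideas. One is the use of many subsets with equal sums by Erdős–Sárközy [5]. The other is the passage to a spread family, as in Alweiss–Lovett–Wu–Zhang [1].

**Theorem 4.1 (Centerpoint Theorem)** *For every nonempty $S\subseteq\{0,1\}^V$ there is a point $z\in\frac1k\mathbf Z^V$ in the convex hull of $S$ such that*

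$$|\{q\in S\mid\langle q-z,x\rangle\ge0\}|\ \ge\ \delta|S|\qquad(x\in\mathbf R^V). \tag{4.2}$$

(Proof) Let $X_1,\dots,X_k$ be independent and uniform on $S$. For $0\le j\le k$, let $w_j$ be a most likely value of $X_1+\dots+X_j$, and let $M_j$ be its probability. Thus $w_0=0$ and $M_0=1$. Conditioning on $X_j$ shows that $M_j\le M_{j-1}$. Also $M_k\ge(k+1)^{-n}$, since the sum of $k$ points lies in $\{0,\dots,k\}^V$.

Put $\theta_0=1$ and $\theta_j=M_j/M_{j-1}$ for $j\ge1$. Then

$$\prod_{j=0}^k\theta_j\theta_{k-j}=M_k^2\ge(k+1)^{-2n}.$$

Hence $\theta_j\theta_{k-j}\ge k\delta$ for some $j$. Both factors are at most 1, so both are at least $k\delta$. Define

$$z=(w_j+w_{k-j})/k,$$

which is an average of $k$ points of $S$.

Given $x$, let $H$ be the set counted in (4.2). The numbers $\langle w_j-jz,x\rangle$ and $\langle w_{k-j}-(k-j)z,x\rangle$ sum to zero, and both vanish if $j\in\{0,k\}$. So there is a positive index $i\in\{j,k-j\}$ with $\langle w_i-iz,x\rangle\ge0$.

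Whenever $X_1+\dots+X_i=w_i$, at least one of these $i$ points lies in $H$. By symmetry and independence,

$$M_i\le i\sum_{q\in H}\Pr[X_i=q]\,\Pr[X_1+\dots+X_{i-1}=w_i-q]\le k\,\frac{|H|}{|S|}\,M_{i-1}.$$

Therefore $|H|/|S|\ge\theta_i/k\ge\delta$. □

**Remark 4.1** For $n=3km$, the constant $\delta$ cannot be replaced by anything larger than $3^{-m}$. Let $S$ consist of the vectors $\chi_T$ of Section 3, with $s=3k$. A point $z\in\frac1k\mathbf Z^V$ in its convex hull has at most $k$ positive entries in each block. Let $x$ be $-1$ on the zero entries of $z$ and 0 elsewhere. Then the set in (4.2) has at most $3^{-m}|S|$ elements. □

### 4.2 Minimization on a cube

Let $g:\mathbf Z^V\to\mathbf Z$ be L₂-convex and given by an oracle. All queries below lie in $\frac1k\mathbf Z^V$. For $p\in\mathbf Z^V$ and a positive integer $\alpha$, the map $q\mapsto p+\alpha q$ sends this grid into itself. Theorem 4.1 therefore applies to subsets of $p+\alpha\{0,1\}^V$ as well.

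**Lemma 4.2** *Let $p\in\mathbf Z^V$ and let $\alpha$ be a positive integer. With at most $N$ queries one can find $z\in p+[0,\alpha]^V$, together with $\overline g(z)$, such that*

$$\overline g(z)\le\min_{X\subseteq V}g(p+\alpha\chi_X).$$

(Proof) Start with $S=p+\alpha\{0,1\}^V$. While $S\neq\emptyset$, query a point $z$ given by Theorem 4.1. If the oracle returns the subgradient $x$, delete from $S$ every $q$ with $\langle q-z,x\rangle\ge0$. Each deleted point satisfies $g(q)\ge\overline g(z)$.

A query deletes at least a fraction $\delta$ of $S$, so $S$ is empty after at most $N$ queries. Return the queried point of least value. □

The next lemma recovers an integer point.

**Lemma 4.3** *For $p\in\mathbf Z^V$, a minimizer of $g$ on $C=p+\{0,1\}^V$ can be found with at most $2N$ queries.*

(Proof) Put $\beta=\min_Cg$. By Theorem 2.2, $\overline g\ge\beta$ on the convex hull of $C$. Thus Lemma 4.2 with $\alpha=1$ determines $\beta$.

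Let $w$ be a vector with entries $1,2,4,\dots,2^{n-1}$, so that $\langle\cdot,w\rangle$ is injective on $C$. Among the minimizers of $g$ on $C$, let $q^*$ have the least inner product with $w$. Start again with $S=C$, and repeatedly query a point $z$ given by Theorem 4.1. There are three cases.

(a) If $\overline g(z)>\beta$, make the deletion of Lemma 4.2 with the returned subgradient $x$. The point $q^*$ survives, because $\langle q^*-z,x\rangle\le\beta-\overline g(z)<0$.

(b) If $\overline g(z)=\beta$ and $z$ is not integral, make the deletion with $w$ in place of $x$. By Theorem 2.2, $z$ is a convex combination, with positive coefficients, of at least two minimizers in $C$. Hence $\langle q^*-z,w\rangle<0$, and $q^*$ survives.

(c) If $\overline g(z)=\beta$ and $z$ is integral, return $z$.

After $N$ deletions the set $S$ would be empty, yet it always contains $q^*$. So case (c) occurs within $N$ queries. □

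**Remark 4.2** Lemmas 4.2 and 4.3 use only integral convexity and the oracle. They also minimize an arbitrary function on $\{0,1\}^V$, given values and real subgradients of its convex closure. The lower bound for L₂-convex functions is thus close to the upper bound for arbitrary set functions, at every denominator. □

### 4.3 Global minimization

We pass from cubes to the whole lattice by a level-set decomposition of the kind used in the proximity theory of L-convex functions [11], [13].

**Lemma 4.4** *Let $g:\mathbf Z^V\to\mathbf Z$ be L₂-convex and bounded below, and suppose $\Delta=g(p)-\min g>0$. There are $X\subseteq V$ and $\alpha\in\{1,2,4,\dots\}$ with $\alpha\le\Delta$ such that*

$$g(p+\alpha\chi_X)\le g(p)-\frac{\Delta}{4n}.$$

(Proof) Write $g=g_1\Box g_2$. Since $\inf g=\inf g_1+\inf g_2$, both factors are bounded below. They attain their minima, and both have $\rho=0$ in (2.1). By integrality there is a decomposition $p=p_1+p_2$ with $g(p)=g_1(p_1)+g_2(p_2)$. After interchanging the factors if necessary, we have

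$$\Delta/2\le g_1(p_1)-\min g_1\le\Delta.$$

Put $\kappa(d)=g_1(p_1)-g_1(p_1+d)$. For an integer vector $d\ge0$ and an integer $a\ge0$, apply (2.1) to $p_1+d$ and $p_1+a\mathbf 1$. This gives

$$\kappa(d)\le\kappa(d\wedge a\mathbf 1)+\kappa((d-a\mathbf 1)\vee0). \tag{4.3}$$

If $a$ is the least positive entry of $d$, then $d\wedge a\mathbf 1$ is a multiple of a characteristic vector, and $(d-a\mathbf 1)\vee0$ has smaller support than $d$.

Choose $d\ge0$ such that $p_1+d$ minimizes $g_1$; this is possible since $\rho=0$. Repeated use of (4.3) bounds $\kappa(d)$ by a sum of at most $n$ terms of the form $\kappa(a\chi_X)$. One of these terms is at least $\Delta/(2n)$. Fix its set $X$.

By Theorem 2.1(1), the sequence $\kappa(a\chi_X)$, $a=0,1,2,\dots$, is concave. It starts at 0, takes values in $\mathbf Z\cup\{-\infty\}$, and is at most $\Delta$. Let $a^*$ be its least maximizer. The sequence increases strictly up to $a^*$, so $1\le a^*\le\Delta$.

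Let $\alpha$ be the power of two with $a^*/2<\alpha\le a^*$. Concavity gives $\kappa(\alpha\chi_X)\ge\frac12\kappa(a^*\chi_X)\ge\Delta/(4n)$. Finally,

$$g(p+\alpha\chi_X)\le g_1(p_1+\alpha\chi_X)+g_2(p_2)=g(p)-\kappa(\alpha\chi_X).\qquad\square$$

**Theorem 4.5 (Upper Bound)** *For all positive integers $n,k,\Gamma$, the problem* MIN$(n,k,\Gamma)$ *has a deterministic algorithm of cost*

$$O\!\left(n^2k\,(k+1)^{2n/(k+1)}\log^2(2\Gamma)\right). \tag{4.4}$$

*In particular, $O(n^5\log^2(2\Gamma))$ queries suffice if $n\le k\le2n$.*

(Proof) Start at $p=0$ and repeat the following round. Apply Lemma 4.2 for each $\alpha\in\{1,2,4,\dots\}$ with $\alpha\le\Gamma$, and let $z$ be the best point obtained. Then replace $p$ by the minimizer $p'$ of $g$ on $\lfloor z\rfloor+\{0,1\}^V$ found by Lemma 4.3.

By Theorem 2.2, $g(p')\le\overline g(z)$. The choice $X=\emptyset$ in Lemma 4.2 shows that the gap $g(p)-\min g$ never increases. By Lemma 4.4, each round multiplies it by at most $1-1/(4n)$. After $\lceil4n\ln(2\Gamma)\rceil$ rounds the gap is an integer less than 1, and so it is zero. Each round uses at most $(\log_2\Gamma+3)N$ queries, which gives (4.4). □

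## 5 Consequences for Lagrange Duality

We return to the program (1.1). For $y\in\mathbf R^V$, let $\mathrm R(y)$ be the minimization problem on the right-hand side of (1.2). A *dual method* is an algorithm that knows $B$ and $r$, but learns about $c$ only by submitting multipliers $y$. Each submission returns the optimal value of $\mathrm R(y)$ and an arbitrary optimal pair $(x,u)$.

**Theorem 5.1** *Consider dual methods that submit multipliers in $\frac1k\mathbf Z^V$ only.*

*(1) Let $n\ge3k$. There are an integral base set $B$ and an M-convex function $r$, with $r(0)=0$ and bounded domain, for which the following holds. Suppose a randomized dual method computes $\min(\mathrm P)$ with probability at least $2/3$, for every M-convex $c$ that makes P feasible. Then it needs at least $3^{\lfloor n/(3k)\rfloor-1}$ submissions in the worst case. The same holds for finding an integer maximizer of $g_r$.*

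*(2) There is a deterministic dual method that finds an integer maximizer of $g_r$ within the bound (4.4), whenever P is feasible, $g_r$ is finite on $\mathbf Z^V$, and $\min(\mathrm P)-g_r(0)\le\Gamma$ for a given positive integer $\Gamma$.*

(Proof) Put

$$\varphi_r(u)=\inf\{c(x)+\delta_B(x+u)+r(u)\mid x\in\mathbf Z^V\},\qquad g=-g_r|_{\mathbf Z^V},$$

so that $g(y)=\varphi_r^\bullet(-y)$. Assume that $g$ is finite. Then $\varphi_r$ is M₂-convex and $g$ is L₂-convex, by [10, Theorem 6.9]. Theorem 2.1(2) gives $g^\bullet(-u)=\varphi_r(u)$. By Lemma 2.3, the optimal value of $\mathrm R(y)$ is $-\overline g(y)$. Moreover, $u$ belongs to an optimal pair if and only if $-u$ is an integer subgradient of $\overline g$ at $y$.

Submissions therefore provide an oracle for $g$. Taking $u=0$ in (1.2) shows that $g_r\le\min(\mathrm P)$, so the hypothesis of (2) gives $g(0)-\inf g\le\Gamma$. Thus (2) follows from Theorem 4.5.

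For (1), use the family in the proof of Theorem 3.5, and regard each added variable as a block of size one. Take $B=\{0\}$ and $r(u)=\psi^\bullet(-u)$. By (3.5), $r$ is the indicator function of

$$\{u\in\mathbf Z^V\mid u\ge-\mathbf 1,\ u(W)=0\text{ for every block }W\}. \tag{5.1}$$

It is M-convex, being the conjugate of the L-convex function $q\mapsto\psi(-q)$. Let $c$ be $\eta_T^\bullet$ or $\eta_*^\bullet$. Then $c$ is M-convex, and $\min(\mathrm P)=c(0)$ is $0$ or $-1$, respectively.

By Theorem 2.1(2), $\varphi_r(u)=c(-u)+r(u)$ equals $g_T^\bullet(-u)$ or $g_*^\bullet(-u)$. Hence $g=g_T$ or $g=g_*$, and $\min(\mathrm P)=-\min g$. The optimal pairs of $\mathrm R(y)$ are exactly the pairs $(x,-x)$ in which $x$ is an integer subgradient at $y$. A submission can thus be simulated by one oracle query, and Theorem 3.5 applies. □

**Remark 5.1** The block constraints in (5.1) are the source of the difficulty. Suppose instead that $r$ is a separable convex function restricted to $u(V)=0$, and that P is feasible and bounded. Adding a separable convex function preserves M-convexity [11, Chapter 6]. Then $\varphi_r$ is M-convex and $g_r$ is L-concave, so the polynomial algorithms with integer multipliers apply. □

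## 6 Concluding Remarks

**Remark 6.1** The lower bounds concern access to the convolution alone. If oracles for the two L-convex factors are given, the factors can be minimized separately. Likewise, Theorem 5.1 restricts dual methods and says nothing against algorithms that evaluate $c$ directly. □

**Remark 6.2** The bounds in (1.3) do not match exactly. The least denominator that permits polynomially many queries lies between $\Omega(n/\log n)$ and $O(n)$, and we have not determined its order. It would be $\Theta(n/\log n)$ if Theorem 4.1 held with $\delta=2^{-O(n/k)}n^{-O(1)}$. □

**Remark 6.3** The lower bound applies in particular to oracles that return values only, whereas the upper bound uses subgradients. The upper bound counts queries, and our construction of the centerpoints takes exponential time. □
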